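# Sequential Signal Recovery on a Network and the Entropy of Its Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of at most $u$ signals among $m$ independent streams of iid data is studied. The two hypotheses are simple, with finite Kullback–Leibler divergences, and the familywise error probabilities are bounded by fixed $\alpha,\beta$ with $\alpha+\beta<1$. When each stream is tested on its own data, the General Multistage Test of Xing and Fellouris is asymptotically optimal, but it needs on the order of $\log u$ observations per stream, however few signals are present. It is determined here how far this can be improved when each stream may also consult its neighbors in an arbitrary directed graph. With common randomization allowed, the optimal expected average sample size, in the worst case over sets of at most $s$ signals, is characterized to first order for every graph and every $s\le u$ by a convex program. The lower bound holds even if the entire data sequences of the neighbors are available for free. It is attained, for all $s$ at once, by two multistage tests separated by a single exchange of one-bit messages. When $u=m$ and $s=m^{o(1)}$, the network reduces $\log m$ by its Körner entropy, up to $o(\log m)$. For any $u\to\infty$, a network with average degree at most $(m/u)u^{o(1)}$ yields no first-order gain, and this threshold is sharp. For sparse signals, the characterization is extended to generalized familywise error control.

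**Index Terms:** signal recovery, multistage test, asymptotic optimality, local communication, graph entropy.

## I. Introduction

In sequential signal recovery, many data streams are sampled in order to identify the *signals*, i.e., those in which an alternative hypothesis holds. The other streams are called *noises*. Malloy and Nowak [1] studied this problem for a known number of signals. Xing and Fellouris [2] assumed only bounds on this number, and introduced the General Multistage Test (GMT).

Suppose that there are $m$ streams, that any number of signals from $0$ to $u$ is possible, and that the true number is $s$. By [2, Theorem VI.2, Corollary VI.2.1], as $u\to\infty$ the expected number of observations per stream of the GMT is equivalent to
$$
\Big(1-\frac sm\Big)\frac{\log u}{I_0}+\frac sm\,\frac{\log m}{I_1},\tag{1}
$$
where $I_0,I_1$ are the two Kullback–Leibler divergences. This is optimal among *decentralized* procedures, which apply one binary test to every stream separately.

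The term $\log u$ remains in (1) even when $s=0$, since an isolated stream must allow for the possibility that it is one of $u$ signals. The conclusion of [2] raises the question of using information from other streams. In a large system, however, a stream can typically consult only some of the others. Our first goal is to find the best possible improvement on (1) for *every* such pattern of access, described by a directed graph $G$.

We keep the distributional assumptions of [2], allow common randomization, and consider the worst case over sets of at most $s$ signals. We show that the optimal performance is then governed by a quantity $V_G(s)$, which does not depend on the hypotheses and takes the place of $\log u$ (Theorem IV.2). The lower bound grants each stream all the data of its neighbors. The matching procedure uses one bit from each neighbor, received once. It relies on the distinctive property of the GMT, namely its optimality when the two error probabilities vanish at very different rates.

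Our second goal is to evaluate $V_G(s)$. When $u=m$ and $s=m^{o(1)}$, we obtain for every graph
$$
V_G(s)=\log m-H(G)+o(\log m),
$$
where $H(G)$ is the graph entropy of Körner [3] under the uniform distribution. Thus, the value of a network depends on its independent sets. A complete bipartite graph gives no first-order gain, whereas a random graph with mean degree $m^\gamma$ saves a fraction $\gamma$ of the observations. For general $u\to\infty$, the GMT cannot be improved to first order, apart from a factor due to common randomization, if the average degree is at most $(m/u)u^{o(1)}$.

The closest earlier results concern the two extreme graphs. The empty graph is the setting of [1], [2]. With unrestricted access, Castro [4] proved a lower bound of order $\log s$ for Gaussian data, under a constraint on the expected number of errors. Centralized sequential procedures are analyzed in [5] for fixed $m$ and vanishing error probabilities, and the procedure of [6] updates its thresholds according to the decisions in other streams. Multiple testing with limited communication is considered in [7]–[9], but for given $p$-values rather than sequential sampling. We are not aware of a previous characterization of the optimal sample size on a general graph.

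Several of our tools are classical: the truncated second-moment method [10], the entropy duality of [11], and the Caro–Wei bound on the independence number [12]. The independence number plays a related role in online learning with feedback graphs [13].

Section II formulates the problem. Section III contains the lower bound, and Section IV the procedure that attains it. Section V evaluates the optimal performance. Section VI treats generalized error control, and Section VII lists open problems. The proofs are given in Appendices A–E.

Throughout, $[m]\equiv\{1,\dots,m\}$, logarithms are natural, and $\wedge,\vee$ denote minimum and maximum. We abbreviate $A\setminus\{j\}$ and $A\cup\{j\}$ to $A-j$ and $A+j$. For non-negative quantities, $F\preceq F'$ means that for every $\epsilon>0$ there is a constant $C$ such that
$$
F\le(1+\epsilon)F'+C.
$$
Here and below, $C$ may depend on $\epsilon$, the error levels and the two hypotheses, but **not on $m,u,s$ or $G$**. We write $F\approx F'$ when $F\preceq F'$ and $F'\preceq F$. This implies $F\sim F'$, i.e., $F/F'\to1$, whenever $F'\to\infty$.

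## II. Signal recovery on a network

### A. Problem formulation

Let $m\ge2$, and let $X^j=(X^j_n)_{n\ge1}$, $j\in[m]$, be independent streams of iid observations. Under $\mathsf P_A$, where $A\subseteq[m]$, the density in stream $j$ is $f_1$ if $j\in A$ and $f_0$ otherwise. We assume that
$$
I_0\equiv\int f_0\log\frac{f_0}{f_1}\,d\nu\in(0,\infty),\qquad I_1\equiv\int f_1\log\frac{f_1}{f_0}\,d\nu\in(0,\infty).
$$
We fix $u\in[m]$ and call $A$ *admissible* if $|A|\le u$. No lower bound on the number of signals is imposed.

A *network* $G$ specifies, for each stream $j$, the set $N_j\subseteq[m]-j$ of streams that it may consult. Streams $i,j$ are *adjacent* if $i\in N_j$ or $j\in N_i$. Degrees, colorings and independent sets refer to this relation. The network is *undirected* if $i\in N_j$ implies $j\in N_i$.

A procedure consists of almost surely finite sample sizes $T^j\ge0$ and decisions $D^j\in\{0,1\}$, where $D^j=1$ declares a signal. It may use a random element $U$ that is independent of the data and has the same law under every $\mathsf P_A$.

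**Definition II.1.** A procedure is *$G$-local* if, for all $j\in[m]$, $n\ge0$ and $i\in\{0,1\}$,
$$
\{T^j=n,\ D^j=i\}\in\sigma\big(U,\ X^j_1,\dots,X^j_n,\ (X^k)_{k\in N_j}\big).
$$

Thus, stream $j$ may use the *infinite* sequences of its neighbors at no cost. This only strengthens the lower bounds. The procedure of Section IV uses no observation that is not counted.

We fix $\alpha,\beta\in(0,1)$ with
$$
\theta\equiv1-\alpha-\beta>0.
$$
Let $\mathcal E_G$ be the class of $G$-local procedures such that, for every admissible $A$,
$$
\mathsf P_A(\exists\,j\notin A:D^j=1)\le\alpha,\qquad \mathsf P_A(\exists\,j\in A:D^j=0)\le\beta.
$$
The expected average sample size, and its optimal value when at most $s$ signals are present, are
$$
\mathsf{ESS}_A\equiv\frac1m\sum_{j=1}^m\mathsf E_A[T^j],\qquad 
\mathcal L_G(s)\equiv\inf_{\mathcal E_G}\ \max_{|A|\le s}\mathsf{ESS}_A,\qquad s\in\{0,\dots,u\}.
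$$
Note that $s$ enters only the criterion. The errors must be controlled for up to $u$ signals. Finally, we set
$$
\rho(\pi)\equiv\frac1{I_0}\vee\Big(\frac{1-\pi}{I_0}+\frac{\pi}{I_1}\Big),\qquad\pi\in[0,1].
$$

### B. The network exponent

A *weight system* $w$ is a collection of functions $w_j:2^{N_j}\to[0,1]$. For $A\subseteq[m]$ we write $w_j(A)\equiv w_j(A\cap N_j)$. We call $w$ *feasible* if
$$
\sum_{j\in A}w_j(A)\le1\quad\text{for every admissible }A.\tag{2}
$$
One may think of $w_j(A)$ as the share of the type-II error budget that stream $j$ claims, given the signals it sees.

**Definition II.2.** The *network exponent* is
$$
V_G(s)\equiv\inf_{w\text{ feasible}}\ \max_{|A|\le s}\ \ell(w;A),\qquad \ell(w;A)\equiv\frac1m\sum_{j=1}^m\log\frac1{w_j(A)}.
$$

This is the value of a finite-dimensional convex program, and it is non-decreasing in $s$. Let $\mathcal Y\subseteq\mathbb R^m$ be the convex hull of the indicator vectors of the admissible independent sets, including the empty set, and let
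$$
W_G(s)\equiv\max_{y\in\mathcal Y}\frac1m\sum_{j=1}^m\log(s+my_j).
$$

**Proposition II.1.**

(i) For every $s\in\{0,\dots,u\}$,
$$
\log\frac{s+1}5\le W_G(s)-\log5\le V_G(s)\le\log u.
$$
For the empty network, $V_G(s)=\log u$.

(ii) There is a feasible $v$, with all values at least $1/(2u)$, such that
$$
\ell(v;A)\le V_G(s)+2\log(V_G(s)+2)+2\quad\text{whenever }|A|\le s\le u.
$$

*Proof:* See Appendix A.

## III. A universal lower bound

We first show that the expected sample sizes of any procedure in $\mathcal E_G$ satisfy inequalities similar to Kraft's inequality for codeword lengths.

**Theorem III.1.** Let $\epsilon>0$ and $\lambda_i\equiv(1+\epsilon)I_i/\theta$ for $i\in\{0,1\}$. There is a $K\ge1$, depending only on $\epsilon,\alpha,\beta,f_0,f_1$, such that every procedure in $\mathcal E_G$ satisfies
$$
\sum_{j\in A}\exp\{-\lambda_0\mathsf E_{A-j}[T^j]\}\le K\quad\text{if }|A|\le u,\tag{3}
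$$
$$
\sum_{j\notin A}\exp\{-\lambda_1\mathsf E_{A+j}[T^j]\}\le K\quad\text{if }|A|<u.\tag{4}
$$

*Proof:* See Appendix B.

By locality, the $j$-th term in (3) depends on $A$ only through $A\cap N_j$. Hence every procedure induces a feasible weight system, which leads to the next result.

**Corollary III.1.1.** For every network and every $s\in\{0,\dots,u\}$,
$$
\theta\,\rho(s/m)\,V_G(s)\preceq\mathcal L_G(s).
$$

*Proof:* See Appendix B.

## IV. The One-Bit Procedure

### A. Description

For $a,b\in(0,1)$, let $\mathsf{GMT}(a,b)$ denote the binary test of [2, Theorem IV.1], and $T(a,b)$ its sample size. We use two of its properties. First, its type-I and type-II error probabilities are at most $a$ and $b$. Second, for every $\epsilon>0$ there is a $\delta>0$ such that
$$
\mathsf E_0[T(a,b)]\le(1+\epsilon)\frac{|\log b|}{I_0},\qquad 
\mathsf E_1[T(a,b)]\le(1+\epsilon)\frac{|\log a|}{I_1}\qquad\text{for all }a,b\le\delta,\tag{5}
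$$
where $\mathsf E_i$ refers to a single stream with density $f_i$. Wald's sequential probability ratio test has the same properties and may be used instead.

Given $\delta\in(0,1/2]$, set
$$
a\equiv\frac{\delta\alpha\beta}{m\log(3m)},
$$
and let $v$ be as in Proposition II.1(ii). The *One-Bit Procedure* has three steps.

1. Every stream runs $\mathsf{GMT}(a,\delta)$. Let $R$ be the set of streams that reject the null hypothesis. These stop and are declared signals.
2. Every stream $j\notin R$ learns $R\cap N_j$.
3. Every stream $j\notin R$ runs $\mathsf{GMT}\big(a,\delta\beta v_j(R)\big)$ on new observations and adopts its decision.

The first step finds each signal with probability at least $1-\delta$ and rarely raises any false alarm. Nevertheless, by (5), its expected cost in a noise stream is bounded in $m$.

### B. Error control

**Proposition IV.1.** For every $\delta\in(0,1/2]$, the One-Bit Procedure belongs to $\mathcal E_G$.

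*Proof:* See Appendix C.

*Remark:* Feasibility bounds the total weight of the signals that were *found* in the first step, whereas errors come from those that were *missed*. The two are comparable because the weight of a stream does not depend on its own first-step outcome.

### C. Asymptotic optimality

**Theorem IV.1.** For every $\epsilon>0$ there are $\delta$ and $C$, not depending on $m,u,G$, such that the One-Bit Procedure satisfies
$$
\mathsf{ESS}_A\le(1+\epsilon)\Big(\frac{1-s/m}{I_0}+\frac{s/m}{I_1}\Big)V_G(s)+C\qquad\text{whenever }|A|=s\le u.
$$

*Proof:* See Appendix C.

This matches Corollary III.1.1 except for the factor $\theta$, which is recovered by a *common coin*:

- With probability $(1-\epsilon)\alpha$, all streams are declared signals without sampling.
- With probability $(1-\epsilon)\beta$, all streams are declared noises without sampling.
- Otherwise, the procedure is run with levels $\epsilon\alpha$ and $\epsilon\beta$.

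We thus arrive at the main result.

**Theorem IV.2.** For every network and every $s\in\{0,\dots,u\}$,
$$
\mathcal L_G(s)\approx(1-\alpha-\beta)\,\rho(s/m)\,V_G(s).
$$
For each $\epsilon$, the upper bound in this relation is attained for all $s$ simultaneously by a single One-Bit Procedure with a common coin.

*Proof:* See Appendix C.

*Remark:* (i) By (1), the worst-case value of $\mathsf{ESS}_A$ over $|A|\le s$ for the decentralized GMT is equivalent to $\rho(s/m)\log u$. The common coin multiplies this by $\theta$ as well. Therefore, the network itself changes the sample size by the factor $V_G(s)/\log u+o(1)$ as $u\to\infty$.

(ii) If randomization is not allowed, Corollary III.1.1 and Theorem IV.1 determine the optimal performance only up to the factor $\theta$.

## V. The value of a network

### A. Graph entropy

We define
$$
H_u(G)\equiv\min_{y\in\mathcal Y}\frac1m\sum_{j=1}^m\log\frac1{y_j}.
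$$
When $u=m$, $\mathcal Y$ is the vertex packing polytope, and $H_m(G)=H(G)$ is Körner's entropy under the uniform distribution, in the form given in [11].

**Theorem V.1.** For every network,
$$
V_G(0)=\log m-H_u(G),\qquad V_G(0)\le V_G(s)\le V_G(0)+\log(2s+1).
$$

*Proof:* See Appendix D.

When signals are few, the resulting formula holds for each signal set separately, even against procedures tailored to that set.

**Corollary V.1.1.** Let $u\to\infty$ and $\log(s+1)=o(\log u)$, with $m\ge u$ and $G$ varying arbitrarily. Then, uniformly over $A$ with $|A|\le s$,
$$
\inf_{\mathcal E_G}\mathsf{ESS}_A=\frac{1-\alpha-\beta}{I_0}\big(\log m-H_u(G)\big)+o(\log u).
$$
One sequence of procedures attains the right-hand side for all these $A$.

*Proof:* See Appendix D.

### B. When the GMT cannot be improved

Let $d_j$ be the degree of stream $j$, and let $\bar d$ and $\Delta$ be the average and maximum degrees. Let $\chi(G)$ and $\operatorname{ind}(G)$ be the chromatic and independence numbers, and set
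$$
q\equiv(1+\bar d)\wedge\chi(G),\qquad 
Q_G(s)\equiv\frac1m\sum_{j=1}^m\log\Big(s+\Big(u\wedge\frac m{1+d_j}\Big)\Big).
$$

**Proposition V.1.** Let $s\in\{0,\dots,u\}$.

(i) For every network,
$$
V_G(s)\ge Q_G(s)-\log10,\qquad V_G(s)\ge\log\Big(s+\Big(u\wedge\frac mq\Big)\Big)-\log20.
$$

(ii) If $G$ is undirected and a disjoint union of cliques, then $V_G(s)\le Q_G(s)+\log4$.

(iii) If $G$ is undirected, then $V_G(s)\le\log\operatorname{ind}(G)+\log(1+s\Delta/m)$.

*Proof:* See Appendix D.

**Corollary V.1.2.** Let $u\to\infty$.

(i) If $q\le(m/u)u^{o(1)}$, then
$$
\mathcal L_G(s)\sim\theta\,\rho(s/m)\log u\quad\text{uniformly in }s\in\{0,\dots,u\}.
$$
Hence the decentralized GMT with a common coin is asymptotically optimal in $\mathcal E_G$.

(ii) For every $\gamma\in(0,1)$, there are networks with $\Delta\le(m/u)u^\gamma$ for which $V_G(0)\le(1-\gamma)\log u+O(1)$.

*Proof:* See Appendix D.

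*Remark:* Suppose that streams exchange arbitrary messages in $k$ rounds over an undirected physical network with maximum degree $\Delta_0\ge2$. The resulting procedure is local for a network with $1+\Delta\le\Delta_0^{k+1}$. By Proposition V.1(i), saving a fixed fraction $\gamma$ of the observations then requires
$$
(k+1)\log\Delta_0\ge\log(m/u)+(\gamma-o(1))\log u.
$$

### C. Examples

Let $u=m$ and $s=\lfloor m^\sigma\rfloor$, with $\sigma\in[0,1]$, and let $\gamma,p\in(0,1)$. Proposition V.1 gives the following limits for undirected networks.

| Network | $\lim V_G(s)/\log m$ |
|---|---|
| Any bipartite or planar graph | $1$ |
| Disjoint cliques of size about $m^\gamma$ | $\sigma\vee(1-\gamma)$ |
| Discrete torus of fixed dimension, with $\ell_\infty$-neighborhoods of size about $m^\gamma$ | $\sigma\vee(1-\gamma)$ |
| Erdős–Rényi graph with mean degree $m^\gamma$ (in probability) | $\sigma\vee(1-\gamma)$ |
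| One clique on $\lfloor pm\rfloor$ streams, the others isolated | $p\sigma+1-p$ |

For a torus of dimension $k$ and neighborhood radius $r$, we use $1+\Delta=(2r+1)^k$ and $\operatorname{ind}(G)\le m/(r+1)^k$. The latter holds because cubes of side $r+1$ anchored at independent points are disjoint. For the random graph, we use the standard facts that $\Delta\sim m^\gamma$ and $\operatorname{ind}(G)=O(m^{1-\gamma}\log m)$ with high probability. Its cliques have bounded size, so its gain cannot be obtained by centralizing within cliques.

In all these examples $V_G(s)$ agrees with $W_G(s)$ up to $o(\log m)$. This is not true in general, even for vertex-transitive networks, so the program in Definition II.2 cannot be replaced by $W_G$.

**Proposition V.2.** Let $u=m=2^n$, where $n\to\infty$ through multiples of $8$. Index the streams by $\{-1,1\}^n$, and let
$$
N_x\equiv\{y:\langle x,y\rangle=-n/2\}.
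$$
There is a $c\in(0,1)$ such that, for every $\sigma\in(1-c,1)$ and $s=\lfloor m^\sigma\rfloor$,
$$
W_G(s)\sim\sigma\log m,\qquad V_G(s)\ge\Big(\frac{5+4\sigma}9-o(1)\Big)\log m.
$$

*Proof:* See Appendix D.

## VI. Generalized familywise error control

Let $\kappa\ge1$ and $1\le\iota\le u$ be integers. Following [2, Section VI-B], suppose that for every admissible $A$ the probability of at least $\kappa$ type-I errors must not exceed $\alpha$, and that of at least $\iota$ type-II errors must not exceed $\beta$.

Let $\mathcal L_G^{\kappa,\iota}(s)$ be the corresponding optimal value. Define $V^\iota_G(s)$ as in Definition II.2, with the right-hand side of (2) replaced by $\iota$ and the weights still in $[0,1]$.

**Theorem VI.1.** For every network, and all $s\le u$ and $\kappa$ such that $s\vee\kappa\le m/\log m$,
$$
\mathcal L^{\kappa,\iota}_G(s)\approx\theta\,V_G^\iota(s)/I_0.
$$
The constants do not depend on $\kappa$ or $\iota$.

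*Proof:* See Appendix E.

For the empty network, $V_G^\iota(s)=\log(u/\iota)$, which is the quantity that appears in [2].

## VII. Conclusions and open problems

Under the worst-case criterion of Section II, the term $\log u$ in the decentralized theory can be reduced to $V_G(s)$ and no further. One round of one-bit messages extracts all of this gain. For very sparse signals and no prior bound on their number, the gain is the entropy of the graph.

Three questions remain. The first is the exact constant without common randomization, which we locate only within the factor $1-\alpha-\beta$. The second is the effect of a positive lower bound on the number of signals. The third is computational: the weights in Proposition V.1 are explicit, but the general program may have exponentially many variables, and we do not provide an efficient method for solving it.

## Appendix

We omit the subscript $G$ from $V$ and $W$. The value of $C$ may change from line to line.

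### A. Proofs for the network exponent

**Lemma A.1.** If $w$ is feasible, $|B|\le u/2$ and $y\in\mathcal Y$, then $\sum_jy_jw_j(B)\le3$.

*Proof:* By linearity, we may assume that $y$ is the indicator of an admissible independent set $S$. The terms with $j\in S\cap B$ sum to at most $1$, by (2).

Split $S\setminus B$ into two sets of size at most $\lceil u/2\rceil$. If $P$ is either of them, then $B\cup P$ is admissible. Since $P$ is independent, $w_j(B\cup P)=w_j(B)$ for $j\in P$. By (2), the terms with $j\in P$ also sum to at most $1$. ∎

*Proof of Proposition II.1:* (i) The constant weights $1/u$ are feasible, so $V(s)\le\log u$. For the empty network all weights are constants, and averaging (2) over the sets of size $u$ shows that their mean is at most $1/u$. Jensen's inequality then gives $V(s)=\log u$. Moreover, $W(s)\ge\log(s+1)$ because $(1/m,\dots,1/m)\in\mathcal Y$.

For the remaining inequality, let $w$ be feasible and $r\equiv\lfloor s/2\rfloor$, so that $r\le u/2$ and $r+1\le u$. Let $B$ be a uniformly random set of size $r$. Summing (2) over the sets of size $r+1$ gives
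$$
\mathsf E\sum_{j\notin B}w_j(B)\le\binom m{r+1}\Big/\binom mr=\frac{m-r}{r+1}.
$$
The terms with $j\in B$ add at most $1$. Since $r+1\ge(s+1)/2$ and $s\le m$,
$$
\frac sm\,\mathsf E\sum_{j}w_j(B)\le\frac sm\cdot\frac{m+1}{r+1}\le2.
$$
Together with Lemma A.1, this yields, for every $y\in\mathcal Y$,
$$
\mathsf E\,\frac1m\sum_j(s+my_j)\,w_j(B)\le5.
$$
Take $y$ to attain $W(s)$. By Jensen's inequality, $\mathsf E[\ell(w;B)]\ge W(s)-\log5$.

(ii) For each integer $k>V(0)$, let $s_k$ be the largest $s\le u$ with $V(s)<k$. Choose a feasible $w^{(k)}$ such that $\ell(w^{(k)};A)\le k$ for $|A|\le s_k$. For the other positive integers $k$, let $w^{(k)}\equiv1/u$. The convex combination
$$
v\equiv\frac1{2u}+\sum_{k\ge1}\frac{w^{(k)}}{2k(k+1)}
$$
is feasible. If $|A|\le s$ and $k=\lfloor V(s)\rfloor+1$, then $s\le s_k$. Hence $\ell(v;A)\le k+\log(2k(k+1))$, which implies the claim. ∎

Since $x\log(1/x)\le1/e$ and $\log5+1/e<2$, part (i) has the following consequence:
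$$
\frac sm\log m\le\frac sm\,V(s)+2.\tag{6}
$$

### B. Proofs for the lower bound

Given $\epsilon>0$, choose $\eta\in(0,\theta/4)$ so that
$$
\frac{1+\eta}{\theta-4\eta}\le\frac{1+\epsilon}\theta.\tag{7}
$$
There is a $c\ge0$ such that, for a single stream with density $f_0$,
$$
\mathsf P_0\Big(\sum_{k=1}^n\log\frac{f_0(X_k)}{f_1(X_k)}>(1+\eta)I_0n+c\Big)\le\eta\quad\text{for all }n\ge0.\tag{8}
$$
Indeed, the weak law of large numbers covers all large $n$, and a large $c$ covers the finitely many others. We increase $c$ so that (8) also holds with the indices $0$ and $1$ interchanged, and set $K\equiv e^c/\eta^2$.

**Lemma B.1.** Consider a $G$-local procedure, a set $A$ and an integer $\iota\ge1$. Let $M$ be the event that $D^j=0$ for at least $\iota$ streams $j\in A$, and suppose that $\mathsf P_A(M)\le\beta$. Let
$$
A'\equiv\{j\in A:\mathsf P_{A-j}(D^j=1)\le\alpha+\eta\}.
$$
Then
$$
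\sum_{j\in A'}\exp\{-\lambda_0\mathsf E_{A-j}[T^j]\}\le K\iota.
$$

*Proof:* For $j\in A'$, define the deterministic quantities
$$
t_j\equiv\min\{n\ge0:\mathsf P_{A-j}(T^j\le n)\ge\alpha+\beta+4\eta\},\qquad z_j\equiv e^{-(1+\eta)I_0t_j-c}.
$$
We have $\mathsf E_{A-j}[T^j]\ge(\theta-4\eta)t_j$. By (7), it therefore suffices to show that
$$
Z\equiv\sum_{j\in A'}z_j\le\iota/\eta^2.
$$

Set
$$
L_j\equiv\prod_{n=1}^{t_j}\frac{f_0(X^j_n)}{f_1(X^j_n)},\qquad Y_j\equiv z_jL_j\,1\{z_jL_j\le1\},\qquad F_j\equiv\{T^j\le t_j,\ D^j=0\}.
$$
The event $F_j$ is determined by $U$, the other streams, and $X^j_1,\dots,X^j_{t_j}$. On the $\sigma$-algebra that these generate, $L_j$ is the density of $\mathsf P_{A-j}$ with respect to $\mathsf P_A$. Since $\mathsf P_{A-j}(F_j)\ge\beta+3\eta$, it follows from (8) that
$$
\mathsf E_A[Y_j1_{F_j}]=z_j\,\mathsf P_{A-j}(F_j,\ z_jL_j\le1)\ge(\beta+2\eta)z_j.\tag{9}
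$$

Under $\mathsf P_A$, the $Y_j$ are independent, take values in $[0,1]$, and satisfy $\mathsf E_A[Y_j^2]\le\mathsf E_A[Y_j]\le z_j$. Their sum $Y$ thus has mean and variance at most $Z$. Consequently,
$$
\mathsf E_A[Y1_M]\le\beta\,\mathsf E_A[Y]+\mathsf E_A\big|Y-\mathsf E_A[Y]\big|\le\beta Z+\sqrt Z.
$$
Outside $M$, at most $\iota-1$ of the events $F_j$ occur, so
$$
\sum_{j\in A'}Y_j1_{F_j}\le Y1_M+\iota-1.
$$
Taking expectations and using (9), we obtain
$$
2\eta Z\le\sqrt Z+(\iota-1).
$$
If $Z>\iota/\eta^2$, both terms on the right are smaller than $\eta Z$, a contradiction. ∎

*Proof of Theorem III.1:* If $A$ is admissible, so is every $A-j$. Lemma B.1 then applies with $\iota=1$ and $A'=A$, which gives (3).

If $|A|<u$, then $A$ and every $A+j$ are admissible. The same lemma, with the two hypotheses and the two error levels interchanged, gives (4). ∎

*Proof of Corollary III.1.1:* Let $I_*\equiv I_0\wedge I_1$ and $0<\epsilon<I_*/I_0$. Fix a procedure in $\mathcal E_G$, and write $\Gamma\equiv\max_{|A|\le s}\mathsf{ESS}_A$. Since $\rho\ge1/I_0$ and $\epsilon$ is arbitrary, it suffices to prove that
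$$
\Gamma\ge\theta\,\frac{1-\epsilon}{1+\epsilon}\Big(\rho(s/m)-\frac\epsilon{I_*}\Big)V(s)-C.\tag{10}
$$

For $B\subseteq N_j$, define
$$
w_j(B)\equiv\frac1{2K}\exp\{-\lambda_0\mathsf E_B[T^j]\}+\frac1{2u}.\tag{11}
$$
By locality, $\mathsf E_{A\cap N_j}[T^j]=\mathsf E_{A-j}[T^j]$, so $w$ is feasible by (3). Bounding $w_j(A)$ below by its first term when $j\notin A$, and by its second when $j\in A$, we get
$$
\ell(w;A)\le\lambda_0\,\mathsf{ESS}_A+\log(2K)+\frac{|A|}m\log u.\tag{12}
$$

*Case 1: $s\le\epsilon m$.* By (12) and (6), $(1-\epsilon)V(s)\le\lambda_0\Gamma+C$. Since $1/I_0\ge\rho(s/m)-\epsilon/I_*$, (10) follows.

*Case 2: $s>\epsilon m$.* Choose $\pi\in\{0,s/m\}$ such that $\rho(s/m)=(1-\pi)/I_0+\pi/I_1$. Let $r\equiv\lfloor\epsilon m/2\rfloor$ if $\pi=0$, and $r\equiv\lfloor s-\epsilon m/2\rfloor$ otherwise. Then
$$
0\le r<s,\qquad(r+1)\wedge(m-r+1)\ge\frac{\epsilon m}2,\qquad\Big|\frac rm-\pi\Big|\le\frac\epsilon2+\frac1m.
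$$
Let $A$ be a uniformly random set of size $r$, and $J$ an independent, uniformly random stream.

Given $J\notin A$ and the set $A+J$, the stream $J$ is uniform in $A+J$. By (3) and Jensen's inequality, the conditional mean of $\mathsf E_A[T^J]$ is at least $\lambda_0^{-1}\log((r+1)/K)$.

Given $J\in A$ and the set $A-J$, the stream $J$ is uniform outside $A-J$. By (4), the conditional mean is at least $\lambda_1^{-1}\log((m-r+1)/K)$. Therefore,
$$
\Gamma\ge\frac\theta{1+\epsilon}\Big(\frac{1-r/m}{I_0}+\frac{r/m}{I_1}\Big)\log m-C\ge\frac\theta{1+\epsilon}\Big(\rho(s/m)-\frac\epsilon{I_*}\Big)\log m-C.
$$
Since $V(s)\le\log m$, (10) follows again. ∎

### C. Proofs for the One-Bit Procedure

Fix an admissible $A$, and let $R'\equiv R\cap A$. By the union bound,
$$
\mathsf P_A(R\ne R')\le ma\le\frac\beta2\wedge\frac1{\log(3m)}.\tag{13}
$$
In each stream, the observations of the third step follow a stopping time. Hence they are iid and independent of the first step in all streams.

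*Proof of Proposition IV.1:* A noise stream is declared a signal with probability at most $2a$, and $2ma\le\alpha$. This proves the type-I constraint.

Let $j\in A$. Since $j\notin N_j$, the weight $v_j(R')$ is independent of the event $\{j\in R'\}$. This event has probability at least $1-\delta\ge1/2$. Thus,
$$
\mathsf P_A(D^j=0,\ R=R')\le\delta\beta\,\mathsf E_A\big[1\{j\notin R'\}v_j(R')\big]\le\delta\beta\,\mathsf E_A\big[1\{j\in R'\}v_j(R')\big].
$$
Summing over $j\in A$ and applying (2) to the admissible set $R'$, we obtain
$$
\sum_{j\in A}\mathsf P_A(D^j=0,\ R=R')\le\delta\beta\,\mathsf E_A\sum_{j\in R'}v_j(R')\le\frac\beta2.\tag{14}
$$
The type-II constraint follows from (13) and (14). ∎

*Proof of Theorem IV.1:* Let $\epsilon\in(0,1/2)$, and choose $\delta\le\epsilon$ such that (5) holds. For $j\notin A$,
$$
\mathsf E_A[T^j]\le\frac{1+\epsilon}{I_0}\Big(|\log(\delta^2\beta)|+\mathsf E_A\log\frac1{v_j(R)}\Big).
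$$
Since $1/(2u)\le v_j\le1$, (13) shows that replacing $R$ by $R'$ changes the last expectation by at most $1$.

A stream $j\in A$ reaches the third step with probability at most $\delta$. Hence
$$
\mathsf E_A[T^j]\le(1+\delta)(1+\epsilon)\frac{|\log a|}{I_1}\le(1+\epsilon)^3\frac{\log m}{I_1}+C.
$$
With $s=|A|$, we conclude that
$$
\mathsf{ESS}_A\le(1+\epsilon)^3\Big(\frac{\Xi}{I_0}+\frac sm\,\frac{\log m}{I_1}\Big)+C,\qquad\Xi\equiv\mathsf E_A\,\frac1m\sum_{j\notin A}\log\frac1{v_j(R')}.\tag{15}
$$
As $|R'|\le s$, Proposition II.1(ii) gives two bounds:
$$
\Xi\le(1+\epsilon)V(s)+C,\qquad\Xi\le(1-s/m)\log(2m).\tag{16}
$$

If $s\le\epsilon m$, we use the first bound, (6), and $1\le(1-s/m)/(1-\epsilon)$. If $s>\epsilon m$, we use the second bound and $\log m\le V(s)+\log(5/\epsilon)$, which follows from Proposition II.1(i). In both cases,
$$
\mathsf{ESS}_A\le\frac{(1+\epsilon)^4}{1-\epsilon}\Big(\frac{1-s/m}{I_0}+\frac{s/m}{I_1}\Big)V(s)+C.
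$$
Since $\epsilon$ is arbitrary, the proof is complete. ∎

*Proof of Theorem IV.2:* The lower bound is Corollary III.1.1. With the common coin, the two familywise error probabilities are at most $(1-\epsilon)\alpha+\epsilon\alpha$ and $(1-\epsilon)\beta+\epsilon\beta$. Sampling takes place with probability at most $\theta+\epsilon$. The upper bound now follows from Theorem IV.1, because $\rho$ and $V$ are non-decreasing. The procedure does not depend on $s$. ∎

### D. Proofs for the value of a network

*Proof of Theorem V.1:* Let $y^*$ attain $H_u(G)$. Its coordinates are positive, since $(1/m,\dots,1/m)\in\mathcal Y$.

If $w$ is feasible and $S$ is an admissible independent set, then (2) gives $\sum_{j\in S}w_j(\emptyset)\le1$. Hence $\sum_jy_j^*w_j(\emptyset)\le1$, and Jensen's inequality yields
$$
\ell(w;\emptyset)\ge\log m-H_u(G).
$$

For the converse we follow the duality argument of [11]. Let $x_j\equiv1/(my_j^*)$. The first-order condition at $y^*$ states that $\sum_jx_jy_j\le1$ for all $y\in\mathcal Y$. In particular, $x_j\le1$. Define
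$$
w_j(B)\equiv\frac{x_j}{2s+1}\,1\{|B|\le s\},\qquad B\subseteq N_j.
$$
For an admissible $A$, let $A_s\equiv\{j\in A:|A\cap N_j|\le s\}$. Any $k$ elements of $A_s$ span at most $sk$ edges, so one of them is adjacent to at most $2s$ of the others. By greedy coloring, $A_s$ splits into $2s+1$ independent sets, each of them admissible. Therefore $w$ is feasible.

For $|A|\le s$, we have $\ell(w;A)=\log m-H_u(G)+\log(2s+1)$. This proves both claims. ∎

*Proof of Corollary V.1.1:* Eventually $s\le u/2$, and $(s/m)\log m\to0$. Given a procedure in $\mathcal E_G$, let $w$ be as in (11). Lemma A.1 with $y=y^*$, followed by Jensen's inequality, gives
$$
\ell(w;A)\ge\log m-H_u(G)-\log3\quad\text{for every }|A|\le s.
$$
The lower bound follows from (12). The upper bound follows from Theorems IV.2 and V.1. In both, we let $\epsilon\to0$ slowly enough that $C=o(\log u)$. ∎

*Proof of Proposition V.1:* (i) Suppose that some random independent set contains each $j$ with probability $p_j$. By deleting elements at random, we obtain a random independent set $S$ with inclusion probabilities $p_j\wedge(u/m)$. In particular, $\mathsf E|S|\le u$.

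Split $S$ into $\lceil|S|/u\rceil$ admissible parts. The expected number of parts is at most $2$. Since $0\in\mathcal Y$, the vector with coordinates $(p_j\wedge(u/m))/2$ belongs to $\mathcal Y$. By Proposition II.1(i),
$$
V(s)\ge\frac1m\sum_j\log\big(s+(u\wedge mp_j)\big)-\log10.
$$
A uniformly chosen color class gives $p_j=1/\chi(G)$. As in the proof of the Caro–Wei bound [12], the streams that precede all adjacent streams in a random order give $p_j=1/(1+d_j)$.

To pass to the average degree, note that
$$
h(d)\equiv\Big(\frac1u+\frac{1+d}m\Big)^{-1}
$$
lies between $u\wedge(m/(1+d))$ and half of this quantity. The function $d\mapsto\log(s+h(d))$ is convex, so Jensen's inequality completes the proof.

(ii) Let $K_j$ be the clique that contains $j$, and $g_j\equiv|K_j|=1+d_j$. Define
$$
w_j(B)\equiv\frac{g_j}{2m(1+|B|)}+\frac1{2u}.
$$
In (2), the first terms contribute $g/(2m)$ for each clique of size $g$ that meets $A$. Hence $w$ is feasible.

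Let $|A|\le s$, $c_j\equiv u\wedge(m/g_j)$ and $\xi_j\equiv m|A\cap K_j|/g_j$. Then $1/w_j(A)\le2(c_j+\xi_j)$, and the average of the $\xi_j$ is $|A|$. If $s=0$, the claim follows. Otherwise, we use
$$
c_j+\xi_j\le(c_j+s)(1+\xi_j/s)
$$
and apply Jensen's inequality to the last factor.

(iii) The Caro–Wei bound for the subgraph induced by $A$ gives
$$
\sum_{j\in A}\frac1{1+|A\cap N_j|}\le\operatorname{ind}(G).
$$
Thus $w_j(B)\equiv1/\big(\operatorname{ind}(G)(1+|B|)\big)$ is feasible. Since $\sum_j|A\cap N_j|\le|A|\Delta$, the claim follows by Jensen's inequality. ∎

*Proof of Corollary V.1.2:* Under the condition in (i), Propositions II.1(i) and V.1(i) give $V(s)\sim\log u$ uniformly in $s$, and Theorem IV.2 applies.

For (ii), partition the streams into at most $\lceil u^{1-\gamma}\rceil$ cliques of size at most $\lceil(m/u)u^\gamma\rceil$, and apply Proposition V.1(iii) with $s=0$. ∎

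*Proof of Proposition V.2:* Adjacent points are at Hamming distance $3n/4$, which is even. By the Frankl–Rödl theorem [14], there is a $c\in(0,1)$ such that, for large $n$, every subset of the cube avoiding this distance has at most $2^{(1-c)n}$ elements. Thus $\sum_jy_j\le m^{1-c}$ on $\mathcal Y$, and
$$
\log s\le W(s)\le\log(s+m^{1-c}).
$$
This proves the first claim.

For the second, fix $\tau>\sqrt{2(1-\sigma)\log2}$ and $\mu>2\tau/3$. For $\xi\in\mathbb R^n$, define the subsets of the cube
$$
A(\xi)\equiv\{y:\langle\xi,y\rangle\ge\tau n\},\qquad A'(\xi)\equiv\{y:\langle\xi,y\rangle\ge(\tau-\mu/2)n\}.
$$
Since $\langle x,y\rangle=-n/2$ on $N_x$,
$$
A'(\xi+\mu x)\cap N_x=A(\xi)\cap N_x.
$$
Moreover, $x\in A'(\xi+\mu x)$ if and only if $\langle\xi,x\rangle\ge(\tau-3\mu/2)n$. For large $n$, this holds on the event $\Omega_x\equiv\{|\langle\xi,x\rangle|\le n^{2/3}\}$.

Let $w$ be feasible and $\xi$ standard Gaussian. We apply (2) to $A'(\xi)$ and shift $\xi$ by $\mu x$ in the term indexed by $x$:
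$$
\begin{aligned}
1&\ge\sum_x\mathsf E\big[1\{x\in A'(\xi)\}\,w_x(A'(\xi))\big]\\
&=\sum_x\mathsf E\big[e^{-\mu\langle\xi,x\rangle-\mu^2n/2}\,1\{x\in A'(\xi+\mu x)\}\,w_x(A(\xi))\big]\\
&\ge e^{-\mu n^{2/3}-\mu^2n/2}\sum_x\mathsf E\big[1_{\Omega_x}w_x(A(\xi))\big].
\end{aligned}
$$
Let $J$ be an independent, uniformly random stream. Since $\mathsf P(\Omega_J)\to1$, Markov's inequality shows that
$$
w_J(A(\xi))\le\frac nm\,e^{\mu n^{2/3}+\mu^2n/2}
$$
with probability $1-o(1)$, uniformly in $w$.

Also, $\mathsf E|A(\xi)|\le me^{-n\tau^2/2}=o(s)$, so $|A(\xi)|\le s$ with probability $1-o(1)$. As $\log(1/w_J)\ge0$, we conclude that
$$
\max_{|A|\le s}\ell(w;A)\ge\mathsf E\Big[1\{|A(\xi)|\le s\}\log\frac1{w_J(A(\xi))}\Big]\ge\log m-\frac{\mu^2n}2-o(n).
$$
Finally, $\mu^2/2$ can be taken arbitrarily close to $\frac49(1-\sigma)\log2$. ∎

### E. Proof for generalized error control

*Proof of Theorem VI.1:* For the lower bound, fix a procedure that satisfies the generalized constraints, and replace (11) by
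$$
w_j(B)\equiv\frac1{2K}\exp\{-\lambda_0\mathsf E_B[T^j]\}\,1\{\mathsf P_B(D^j=1)\le\alpha+\eta\}+\frac1{2u}.
$$
By locality and Lemma B.1, $\sum_{j\in A}w_j(A)\le\iota$ for every admissible $A$.

Let $|A|\le s$. If the indicator in $w_j(A)$ vanishes for some $j\notin A$, then
$$
\mathsf P_A(D^j=1\text{ and there are fewer than }\kappa\text{ type-I errors})>\eta.
$$
The sum of these probabilities over $j\notin A$ is less than $\kappa$, so there are at most $\kappa/\eta$ such streams. As in (12),
$$
\ell(w;A)\le\lambda_0\,\mathsf{ESS}_A+\log(2K)+\frac{s+\kappa/\eta}m\log u\le\lambda_0\,\mathsf{ESS}_A+C.
$$
This proves the lower bound.

For the upper bound, the construction in Proposition II.1(ii) applies unchanged to the relaxed constraint, with $V^\iota$ in place of $V$. We run the One-Bit Procedure with the resulting weights. Its type-I guarantee is unaffected.

The right-hand side of (14) becomes $\beta\iota/2$. By Markov's inequality and (13), the probability of at least $\iota$ type-II errors is at most $\beta$. Since $(s/m)\log m\le1$, (15) and the first bound in (16) give
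$$
\mathsf{ESS}_A\le(1+\epsilon)^4\,V^\iota(s)/I_0+C\quad\text{for }|A|\le s.
$$
The common coin supplies the factor $\theta$. ∎
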